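# What Is a Summary of an Auxiliary Panel Worth? Exact Limits of Transfer Learning for a Weak Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-PCA estimates a latent factor by pooling a target panel with an auxiliary panel. We ask what can be achieved when the auxiliary panel must first be reduced to a summary, without access to the target. We study a Gaussian one-factor model with known parameters, $T$ periods and cross-sections proportional to $T$, in which the auxiliary panel is not exactly at its detection threshold. For a fully observed target and summaries of $RT^2$ nats, we find the exact limiting optimal errors for the factor and the common component, at every rate $R$. The optimum over all summaries and all estimators is attained by target-PCA with a coded matrix in place of the auxiliary second moments. If the factor is recoverable from the two panels together but from neither alone, there is a critical rate. We give it in closed form near the pooled threshold when the auxiliary panel has more units than periods. The converse rests on a dimension-free lemma on Gaussian mixtures, which also bounds all estimators under arbitrary nonrandom missing patterns.

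## 1 Introduction

Large panels often load on the same latent factors, so one panel can help to estimate a factor that is weak in another. Duan, Pelger and Xiong (2023) turn this observation into an estimator. Their target-PCA takes principal components of $XX^\top+\gamma YY^\top$, where $X$ is an auxiliary panel, $Y$ is the target and $\gamma$ is a weight.

Target-PCA needs the auxiliary data, or their full second-moment matrix, at the time of estimation. Transfer learning usually has two stages instead. The auxiliary data are condensed once into estimated factors, a covariance estimate or a fitted model, and this summary is passed on. In the main simulations of Duan, Pelger and Xiong, a two-stage benchmark does worse than target-PCA. How much of such a loss is unavoidable? And is adding a matrix to $YY^\top$ the right way to use a summary, or could a nonlinear method do better?

We answer both questions exactly for a Gaussian model with one weak factor and a fully observed target. The summary may be any function of $X$ with at most $\exp(RT^2)$ values, and the estimator may be any function of the summary and $Y$. There are three findings.

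First, the form of target-PCA is optimal at every rate. An optimal summary names a $T\times T$ matrix, and an optimal estimator is the first principal component of a weighted sum of this matrix and $YY^\top$.

Second, the optimal error is the value of a variational problem over distributions on the line. Its constraint is the large deviation rate for the diagonal of a randomly rotated matrix. For budgets between order $T$ and order $T^2$, the first principal component of $X$ is an optimal summary.

Third, when only the pooled panels reveal the factor, it can be recovered above a critical rate and not below it. Near the pooled threshold, and for $N_x>T$, this rate has a closed form.

The difficulty is the converse, because an arbitrary summary can leave a highly non-Gaussian posterior for the factor. We show that a slowly growing number of simulated vectors, whose information cost is $o(T^2)$, makes the score of every such posterior nearly linear. This step also applies when the target has missing entries.

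Our work relates to the literature on weak factors and their phase transition (Baik, Ben Arous and Péché, 2005; Paul, 2007; Onatski, 2012). Hong, Yang, Fessler and Balzano (2023) find optimal weights for pooled PCA. The closest work is Baharav, Nicol, Irizarry and Ma (2025), who compute the exact limits of pooled PCA and of one two-stage method that combines singular vectors. Fan, Wang, Wang and Zhu (2019) and the preprint arXiv:2612.12296 give error rates for aggregating estimated subspaces. Without a constraint on the summary, Bayes risks are known from Miolane (2017) and Behne and Reeves (2022), and Aubin et al. (2021) derive spectral methods that use a prior covariance. We optimize over all two-stage methods.

Our work also relates to estimation under communication and memory constraints. Zhang, Duchi, Jordan and Wainwright (2013) and Barnes, Han and Özgür (2020) develop general lower bounds. For PCA and related problems, Kacham and Woodruff (2023) treat linear measurements, Price and Xun (2024) adversarial streams, and Garg, Hastings, Pabbaraju and Sharan (2026) sparse planted structures. These results concern orders of magnitude. We know of no published exact trade-off between the size of an arbitrary summary and the error in a spiked model.

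Several ingredients come from elsewhere. Coding a posterior moment goes back to Wolf and Ziv (1970), and our closed form is a matrix version of the lower bound of Shannon (1959). The key lemma combines pinning (Montanari, 2008; Raghavendra and Tan, 2012), the rotation of two copies (Geng and Nair, 2014), and the Hermite argument of Brown (1982). The rate function is due to Guionnet and Zeitouni (2002) and Belinschi, Guionnet and Huang (2022).

Section 2 sets up the model and the estimator. Section 3 describes the two effects of a summary. Section 4 lists the assumptions, Section 5 states the results, and Section 6 concludes. The Appendix contains the proofs.

## 2 Model Setup

### 2.1 Model

The panels $X\in\mathbb R^{T\times N_x}$ and $Y\in\mathbb R^{T\times N_y}$ share a factor $f\in\mathbb R^T$:
$$X=f\lambda_x^\top+e_x,\qquad Y=f\lambda_y^\top+e_y. \tag{1}$$
Here $f\sim N(0,I)$, $\lambda_x\sim N(0,\theta_xI/T)$, $\lambda_y\sim N(0,\theta_yI/T)$, the errors have independent standard normal entries, and all these objects are independent. The sums of squared loadings stay bounded, so the factor is weak in both panels. The common component of the target is $C=f\lambda_y^\top$.

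For either panel, with the corresponding subscript, put
$$\alpha=\lim \frac NT,\qquad \kappa=\alpha\theta^2,\qquad \beta=\frac{\theta}{1+\theta},\qquad q(\omega)=\frac{\kappa\omega}{1+\theta\omega}.$$
PCA on one panel has nonzero limiting correlation with $f$ exactly when its strength $\kappa$ exceeds one.

### 2.2 Observation Patterns

The panel $X$ is fully observed. For target unit $i$, let $D_i$ be the diagonal zero-one matrix that marks its observed periods, and let $p_i=\operatorname{tr}D_i/T$. The $D_i$ are nonrandom. Missing entries of the column $y_i$ are set to zero. Define
$$G(Y)=\frac{\theta_y}{T}\sum_{i=1}^{N_y}\Big(D_i-\frac{y_iy_i^\top}{1+\theta_yp_i}\Big).$$
For a fully observed panel, $G(Y)=\theta_y(N_y/T)I-\beta_yYY^\top/T$. We define $G(X)$ in the same way.

### 2.3 Main Objective

A procedure with budget $m$ consists of a summary $S=S(X)$ with at most $e^m$ values, a unit vector $\hat f(S,Y)$ and a matrix $\hat C(S,Y)$. We seek the limits of
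$$\omega_T(m)=\sup\frac{\mathbb E(\hat f^\top f)^2}{T},\qquad \mathrm{MSE}_T(m)=\inf\frac{\mathbb E\|\hat C-C\|_F^2}{\mathbb E\|C\|_F^2},$$
where the extrema run over all measurable procedures with budget $m$. Randomization cannot improve either quantity, since both are expectations.

### 2.4 Estimator

For a symmetric matrix $A$, let $\hat f_A$ be a unit eigenvector for the smallest eigenvalue of
$$H=A+G(Y).$$
For a fully observed target, $\hat f_A$ is the leading eigenvector of $\beta_yYY^\top/T-A$. The choice $A=I+G(X)$ gives target-PCA with $\gamma=\beta_y/\beta_x$. In our procedure, $A$ is read from the summary.

## 3 Two Effects of a Summary

This section introduces the quantities that appear in the results. Lemma 1 below shows that $H_x=I+G(X)$ acts as the posterior precision of $f$ given $X$. The limiting spectral law $\rho$ of $H_x^{-1}$ is the law of
$$b=\frac1{1+\alpha_x\theta_x-\beta_x x},$$
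where $x$ follows the Marchenko–Pastur limit of the spectrum of $e_xe_x^\top/T$.

### 3.1 Effect 1: Mean Effect

The leading unit eigenvector $v$ of $XX^\top$ satisfies
$$\frac{(v^\top f)^2}{T}\overset{p}{\to}\omega_x=\frac{(\kappa_x-1)_+}{\kappa_x+\theta_x}.$$
Recording $v$ costs $o(T^2)$ nats. The unexplained share $\bar b=1-\omega_x$ is the mean of $\rho$.

### 3.2 Effect 2: Covariance Effect

The rest of $f$ cannot be predicted from $X$. However, $X$ shows in which directions this rest has large variance, and that helps to interpret $Y$.

Suppose the summary names an orthonormal basis in which these variances have distribution $\nu$. For compactly supported $\nu$ on $(0,\infty)$ with mean at most one, let $\omega(\nu)$ be the largest solution in $[0,1]$ of
$$\omega=1-\int\frac{b}{1+b\,q_y(\omega)}\,d\nu(b). \tag{2}$$
This will be the squared correlation that such a summary delivers. The integrand is concave in $b$, so a more dispersed $\nu$ is more valuable.

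It is also more expensive. Let $\Sigma_n$ be uniformly bounded symmetric matrices with spectral laws converging to $\rho$, and let $O$ be Haar orthogonal. For bounded nondecreasing $a$ on $(0,1)$, define
$$\Psi(a)=\lim_{n\to\infty}\frac1{n^2}\log\mathbb E\exp\Big(n\sum_{t=1}^n a\big(\tfrac{t-1/2}{n}\big)(O\Sigma_nO^\top)_{tt}\Big).$$
With $Q_\nu$ the quantile function of $\nu$, put
$$I(\nu)=\sup_a\Big\{\int_0^1aQ_\nu-\Psi(a)\Big\},\qquad \mathcal K_R=\{\nu:I(\nu)\le R\}.$$
A random basis produces the distribution $\nu$ with probability about $\exp(-T^2I(\nu))$. Naming a suitable basis therefore takes about $T^2I(\nu)$ nats. Our main result is that no other use of the budget does better.

## 4 Assumptions

**Assumption 1 (Factor model).** Model (1) holds with fixed, known $\theta_x,\theta_y>0$ and with $\alpha_x,\alpha_y\in(0,\infty)$. Moreover, $\kappa_x\ne1$.

**Assumption 2 (Budget).** The budget satisfies $m_T/T\to\infty$ and $m_T/T^2\to R\in[0,\infty)$.

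The condition $\kappa_x\neq1$ keeps $\rho$ compactly supported. Fix a compact interval $\mathcal J=[c_0,C_0]\subset(0,\infty)$ whose interior contains
$$\Big[\frac1{1+\alpha_x\theta_x},\ \frac{1+\theta_x}{(1-\sqrt{\kappa_x})^2}\Big],$$
and hence the support of $\rho$. We regard $\mathcal K_R$ as a set of laws on $\mathcal J$ with the weak topology. The condition $m_T/T\to\infty$ allows one vector to be recorded with vanishing error.

## 5 Main Results

### 5.1 Structure of Arbitrary Summaries

The first theorem allows any observation pattern. It shows that everything an estimator can learn about $f$ lies in a small fraction of the principal components of a target-PCA matrix.

**Theorem 1.** *Let Assumption 1 hold, let $S$ be any function of $X$, and let $L_T\to\infty$ with $L_T=o(T)$. One can construct a positive semidefinite matrix $A$ from $S$, $v$, the eigenvalues of $XX^\top$, and at most $L_T$ vectors simulated from $X$. It satisfies $Av=0$, its other eigenvalues are $1/b_t$ with $b_t\in\mathcal J$, and it has the following properties.*

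1. *Let $h_j$ be the eigenvalues of $H=A+G(Y)$. For fixed $\varepsilon>0$, let $\Pi$ project on the eigenvectors with $h_j<\varepsilon$. Then $\operatorname{rank}\Pi\le\varepsilon T+o_p(T)$, and every unit vector $\hat f(S,Y)$ satisfies*
$$\hat f^\top f=\hat f^\top\Pi f+o_p(\sqrt T),\qquad \frac{|\Pi f|^2}{T}=1-\frac1T\sum_{h_j\ge\varepsilon}\frac1{h_j}+o_p(1).$$
2. *If $S$ has a budget satisfying Assumption 2, the distance from the empirical law of the $b_t$ to $\mathcal K_R$ tends to zero in probability.*

### 5.2 Exact Value of a Summary

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $Y$ be fully observed. Put*
$$\omega^*(R)=\max_{\nu:\ I(\nu)\le R}\omega(\nu).$$
*Then*
$$\omega_T(m_T)\to\omega^*(R),\qquad \mathrm{MSE}_T(m_T)\to1-\frac{\theta_y\,\omega^*(R)^2}{1+\theta_y\,\omega^*(R)}.$$
*Both limits are attained by one procedure. Its summary is the index of a matrix $A$ in a fixed list, and its estimators are $\hat f_A$ and $\hat C=\beta_y\omega^*(R)\hat f_A\hat f_A^\top Y$.*

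**Corollary 1.** *Under the conditions of Theorem 2 with $R=0$, an accurate rounding $\hat v$ of $v$ is an optimal summary. The leading eigenvector of $\beta_yYY^\top/T+\hat v\hat v^\top/(1-\omega_x)$ is an optimal estimator, and $\omega^*(0)$ is the largest solution in $[0,1)$ of*
$$\frac{\omega}{1-\omega}=q_x(\omega_x)+q_y(\omega).$$

For optimally weighted PCA on the raw panels, the same equation holds with $q_x(\omega)$ in place of $q_x(\omega_x)$ (Hong et al., 2023; Baharav et al., 2025). Joint estimation lets the target improve the estimated auxiliary loadings. The corollary shows that no summary of size $o(T^2)$ captures any of this gain.

### 5.3 Critical Size of the Summary

Suppose now that $\kappa_x<1$, $\kappa_y<1$ and $\kappa_x+\kappa_y>1$. Then pooled PCA finds the factor, although neither panel does alone. Define
$$d^*=\frac1{1-\kappa_x}-\frac1{\kappa_y}=\frac{\kappa_x+\kappa_y-1}{\kappa_y(1-\kappa_x)},$$
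and, for $\alpha_x>1$,
$$\sigma_*^2=\kappa_x(1+\theta_x)^{4\alpha_x-2}\Big(1-\frac1{\alpha_x}\Big)^{(\alpha_x-1)^2}e^{\alpha_x-3/2-4\alpha_x\theta_x}.$$

**Theorem 3.** *Let the conditions of Theorem 2 hold with $\kappa_x,\kappa_y<1<\kappa_x+\kappa_y$, and put*
$$R^*=\inf\Big\{I(\nu):\ \kappa_y\int b^2\,d\nu>1\Big\}.$$

1. *We have $\omega^*(R)=0$ for $R<R^*$ and $\omega^*(R)>0$ for $R>R^*$. Moreover,*
$$0<R^*\le\frac14\log\frac{\kappa_x\kappa_y}{\kappa_x+\kappa_y-1}.$$
2. *If $\alpha_x>1$, then*
$$R^*\ge\frac14\log\frac{\sigma_*^2}{d^*}.$$
*There is $d_0=d_0(\alpha_x,\theta_x)>0$ such that equality holds whenever $d^*\le d_0$.*

## 6 Conclusion

For one weak Gaussian factor and a fully observed target, we have found the exact value of a summary at every rate. The form of target-PCA remains optimal, and the budget decides only which matrix is added to the target's second moments.

Several questions remain open. With missing entries we prove the bound in Theorem 1, but not an exact value. For $R>0$ our encoder searches an exponentially long list. We do not treat several factors, unknown parameters, or dependent or non-Gaussian errors.

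## Appendix A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable or vector. The constants $c,C_1$ may change from line to line. We abbreviate $\int b^2d\nu$ to $\nu(b^2)$.

We use three published results. In them $\Sigma_n$ and $O$ are as in Section 3.

**(R1) Guionnet and Zeitouni (2002).** The limit $\Psi(a)$ exists and depends on $\Sigma_n$ only through $\rho$. Let $W_n$ be symmetric with density proportional to $\exp(-n\operatorname{tr}W^2/4)$. Let $B_n$ be uniformly bounded symmetric matrices with spectral laws converging to $\nu$, and let $d>0$. The spectral law of $B_n+\sqrt d\,W_n$ converges to the free convolution $\nu\boxplus\mathrm{sc}_d$ with the semicircle law of variance $d$. It satisfies a large deviation principle at speed $n^2$, whose rate at $\rho$ is
$$\frac{\rho(b^2)+\nu(b^2)}{4d}-\Psi\Big(\frac{Q_\nu}{2d}\Big)-\frac14-\frac14\log\frac{\sigma_\rho^2}{d}. \tag{3}$$
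Here $\log\sigma_\rho^2=\frac12+2\iint\log|b-b'|\,d\rho\,d\rho$. In particular, (3) is nonnegative, and it vanishes if $\nu\boxplus\mathrm{sc}_d=\rho$.

**(R2) Belinschi, Guionnet and Huang (2022).** The empirical law of the diagonal of $O\Sigma_nO^\top$ satisfies a large deviation principle at speed $n^2$ with rate $I$. The supremum in $I$ may be restricted to bounded $a$, as we have done, because both terms are Lipschitz in $a\in L^1$.

**(R3) Marchenko and Pastur (1967); Silverstein and Bai (1995).** Let $A_T$ be nonrandom symmetric matrices with limiting spectral law $\pi$, and let $e$ be $T\times N$ standard Gaussian with $N/T\to\alpha$. The spectral law of $A_T-\beta ee^\top/T$ converges, and the Stieltjes transform $\tau$ of the limit solves
$$\tau(\zeta)=\int\Big(x-\frac{\alpha\beta}{1-\beta\tau(\zeta)}-\zeta\Big)^{-1}d\pi(x).$$

We apply these results conditionally to random matrices whose spectral laws converge in probability. This is justified by passing to subsequences.

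**Properties of $I$.** The function $I$ is lower semicontinuous and convex in $Q_\nu$, so $\mathcal K_R$ is compact. Constant functions $a$ show that $I(\nu)<\infty$ forces $\nu$ to have the same mean $\bar b$ as $\rho$. Jensen's inequality and concentration on the orthogonal group give
$$0\le\Psi(a)-\bar b\int a\le C_1\int a^2.$$
Hence
$$I(\delta_{\bar b})=0,\qquad I(\nu)\ge c\operatorname{Var}(\nu). \tag{4}$$

**Properties of $\omega(\nu)$.** The right side of (2) minus $\omega$ is strictly concave in $\omega$, nonnegative at $0$ and negative at $1$. It is therefore positive on $(0,\omega(\nu))$ and negative on $(\omega(\nu),1]$. This makes $\omega(\nu)$ continuous in $\nu$. If $\nu$ has mean one, then $\omega(\nu)>0$ exactly when $\kappa_y\nu(b^2)>1$.

## Appendix B. Lemmas

The *score* of a density is the gradient of its logarithm. In Lemmas 1 and 4 we drop the subscript of the panel.

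**Lemma 1 (The likelihood has a linear score).** *Let $f$ be any random vector for which $|f|^2/T$ has bounded moments of every order. Generate $Y$ from $f$ as in (1), with any observation pattern, and put $s_i=f^\top D_if/T$. The gradient in $f$ of the log-likelihood is $-G(Y)f+r$, where*
$$\mathbb E|r|^2\le C_1\big(1+T\max_i\|s_i-p_i\|_4^2\big).$$

*Proof.* With its loading integrated out, unit $i$ contributes
$$-\frac12\log(1+\theta s_i)+\frac{\theta(y_i^\top f)^2}{2T(1+\theta s_i)}$$
to the log-likelihood. Write $(y_i^\top f)^2=Ts_i(1+\theta s_i)\chi_i$. Given $f$, the $\chi_i$ are independent $\chi^2_1$ variables. Differentiation gives
$$r=\frac\theta T\sum_i\Big(\frac1{1+\theta s_i}-\frac1{1+\theta p_i}\Big)y_i(y_i^\top f)-\frac\theta T\sum_i\frac{\theta s_i(\chi_i-1)}{1+\theta s_i}D_if.$$
The first term has squared norm at most $C_1T^{-2}\|Y\|^2\sum_i(s_i-p_i)^2(y_i^\top f)^2$. Both $\|Y\|/\sqrt T$ and $y_i^\top f/\sqrt T$ have bounded moments, so Hölder's inequality gives the stated bound. Given $f$, the summands of the second term are independent and centered. Its second moment is thus $O(N\,\mathbb E|f|^2/T^2)=O(1)$. ∎

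**Lemma 2 (A linear score determines quadratic forms).** *Suppose that, given data $\mathcal D$, the vector $f$ has a positive $C^1$ density with score $-Hf+r$. Suppose $H$ is symmetric and $\mathcal D$-measurable, $\mathbb E|r|^2=o(T)$ and $\mathbb E(1+\|H\|^2)|f|^2=O(T)$. Then every $\mathcal D$-measurable $M$ with $\|M\|=O_p(1)$ satisfies*
$$f^\top MHf=\operatorname{tr}M+o_p(T). \tag{5}$$
*Consequently, if $\Pi^\perp$ is a $\mathcal D$-measurable projection on eigenvectors of $H$ with eigenvalues at least $\varepsilon$, then*
$$f^\top M\Pi^\perp f=\operatorname{tr}(MH^{-1}\Pi^\perp)+o_p(T), \tag{6}$$
*where $H$ is inverted on the range of $\Pi^\perp$.*

*Proof.* By scaling we may assume $\|M\|\le1$. Put $U=(f^\top MHf-\operatorname{tr}M)/T$. Integration by parts against the vector field $\tanh(U)M^\top f$ gives
$$T\,\mathbb E[U\tanh U]=\mathbb E[\tanh(U)f^\top Mr]+\mathbb E[\tanh'(U)\,f^\top M\nabla U].$$
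The first term on the right is $o(T)$. The second is $O(1)$, because $|\nabla U|\le2\|H\||f|/T$. Thus $U\to0$ in probability. For (6), apply (5) to $MH^{-1}\Pi^\perp$. ∎

The next lemma is the main tool. It assumes nothing about the side information $V$, and its error per coordinate does not depend on the dimension.

**Lemma 3 (A few draws make a Gaussian mixture nearly Gaussian).** *Let $(\Sigma,V)$ be any random pair, where $\Sigma$ is a symmetric $n\times n$ matrix with eigenvalues in $[c_0,C_0]$. Put $\eta=c_0/2$. Given $(\Sigma,V)$, draw independently $u\sim N(0,\Sigma)$ and $z_1,z_2,\ldots\sim N(0,\Sigma-\eta I)$. Let $V_\ell=(V,z_1,\dots,z_\ell)$ and $B_\ell=\mathbb E[\Sigma\mid V_\ell]$, and let $-\psi_\ell$ be the score of $u$ given $V_\ell$. For every integer $L\ge1$ there is a nonrandom $\ell\le L$ with*
$$\mathbb E|\psi_\ell(u)-B_\ell^{-1}u|^2\le C_1n/L,$$
*where $C_1$ depends only on $c_0$ and $C_0$.*

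*Proof.* **Step 1: One more draw changes little.** We have $\psi_\ell(u)=\mathbb E[\Sigma^{-1}\mid u,V_\ell]\,u$. This is an odd function of $u$. It is also a martingale in $\ell$ with second moment at most $n/c_0$. Hence some $\ell<L$ satisfies
$$\Delta:=\|\psi_{\ell+1}(u)-\psi_\ell(u)\|_2\le\sqrt{n/(c_0L)}.$$
Write $\psi=\psi_\ell$. We prove the claim for the index $\ell+1$.

**Step 2: The score is nearly additive.** Let $\bar u=z_{\ell+1}+\sqrt\eta\,g$, where $g\sim N(0,I)$ is independent of everything else. Given $(\Sigma,V_\ell)$, the vectors $u$ and $\bar u$ are independent $N(0,\Sigma)$.

Put $M=\mathbb E[\Sigma^{-1}\mid u,\bar u,V_\ell]$. The conditioning field lies between those generated by $(u,V_\ell)$ and by $(u,V_{\ell+1},g)$. Therefore $\|Mu-\psi(u)\|_2\le\Delta$.

An orthogonal transformation of the pair $(u,\bar u)$ preserves its joint law with $(\Sigma,V_\ell)$. It also preserves the conditioning field, and hence $M$. So $\|Mw-\psi(w)\|_2\le\Delta$ holds as well for $w=\bar u$ and for $w=(u+\bar u)/\sqrt2$. The three vectors $Mw$ are linearly related, which yields
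$$\Big\|\psi\Big(\frac{u+\bar u}{\sqrt2}\Big)-\frac{\psi(u)+\psi(\bar u)}{\sqrt2}\Big\|_2\le(1+\sqrt2)\Delta.$$

**Step 3: The score is nearly linear given $\Sigma$.** Fix $(\Sigma,V_\ell)$ and expand $\psi$ in the Hermite polynomials of $N(0,\Sigma)$. Take the conditional expectation of the last difference given $(u+\bar u)/\sqrt2$. The result is $\psi$ with its component of degree $k$ multiplied by $1-2^{(1-k)/2}$. Only odd degrees occur, and the multiplier is at least $1/2$ for $k\ge3$. The linear component $\Gamma u$, with $\Gamma=\Gamma(\Sigma,V_\ell)$, therefore satisfies
$$\|\psi(u)-\Gamma u\|_2\le5\Delta.$$

**Step 4: One draw reveals the linear map.** The matrix $\hat\Gamma=\eta^{-1/2}\mathbb E[\psi(\bar u)g^\top\mid V_{\ell+1}]$ is obtained by integrating over $g$ alone. Hence
$$\hat\Gamma-\Gamma=\eta^{-1/2}\,\mathbb E[(\psi(\bar u)-\Gamma\bar u)g^\top\mid\Sigma,V_{\ell+1}].$$
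Bessel's inequality gives $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le25\Delta^2/\eta$. Since $u$ is $N(0,\Sigma)$ given $(\Sigma,V_{\ell+1})$,
$$\|\psi_{\ell+1}(u)-\hat\Gamma u\|_2\le\big(6+5\sqrt{C_0/\eta}\big)\Delta.$$
Finally, $\mathbb E[\psi_{\ell+1}(u)u^\top\mid V_{\ell+1}]=I$ and $\mathbb E[uu^\top\mid V_{\ell+1}]=B_{\ell+1}$. Thus $B_{\ell+1}^{-1}u$ is the best linear approximation to $\psi_{\ell+1}(u)$ with a $V_{\ell+1}$-measurable coefficient. It does at least as well as $\hat\Gamma u$. ∎

**Lemma 4 (Spectrum of the target-PCA matrix).** *Let $A$ be nonrandom, positive semidefinite and uniformly bounded. Suppose all but at most one of its eigenvalues are $1/b_t$, where the $b_t$ lie in a fixed compact subset of $(0,\infty)$ and have a limiting law $\nu$ of mean at most one. Let $Y$ be fully observed and generated from any $f$ with $|f|^2=O_p(T)$. Put $K=YY^\top/T$, let $(h_j,w_j)$ be the eigenpairs of $H=A+G(Y)$, and set*
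$$k(\omega)=\frac{\alpha(1+\theta)^2\omega}{1+\theta\omega}.$$

1. *The measures $T^{-1}\sum_j\delta_{h_j}$ and $T^{-1}\sum_j(w_j^\top Kw_j)\delta_{h_j}$ converge weakly in probability to measures $\mu_\nu$ and $\mu'_\nu$ on $(0,\infty)$. These depend continuously on $\nu$, and*
$$\int\frac{d\mu_\nu(x)}x=1-\omega(\nu),\qquad\int\frac{d\mu'_\nu(x)}x=\alpha(1+\theta)-k(\omega(\nu)).$$
2. *If $\omega(\nu)>0$, the second smallest eigenvalue of $H$ exceeds some $c>0$ with probability tending to one.*

*Proof.* 1. Let $K_0=ee^\top/T$, and let $H_0$ be $H$ with $K_0$ in place of $K$. The difference has rank at most two and norm $O_p(1)$, so it does not affect the limits. Put $F(p)=\int b/(1+bp)\,d\nu$. Since $\alpha\theta-\alpha\beta/(1-\beta\tau)=q(1-\tau)$, (R3) reads
$$\tau=F\big(q(1-\tau)-\zeta\big).$$
The Sherman–Morrison formula, applied to each column of $e$, gives
$$T^{-1}\operatorname{tr}K_0(H_0-\zeta)^{-1}\to\alpha\tau/(1-\beta\tau).$$
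This identifies $\mu'_\nu$. Both limits hold along every sequence with limit $\nu$, so they are continuous in $\nu$.

The function $Z(p)=q(1-F(p))-p$ is strictly concave on $[0,\infty)$, has $Z(0)\ge0$, and has largest zero $p^*=q(\omega(\nu))$. It maps $(p^*,\infty)$ onto $(-\infty,0)$ with negative derivative. For very negative $\zeta$, the equation for $\tau$ gives $\tau(\zeta)=F(Z^{-1}(\zeta))$. The right side is real analytic on all of $(-\infty,0)$. The Stieltjes transform of a positive measure has no analytic continuation through the left end of its support, so $\mu_\nu$ has no mass on $(-\infty,0)$.

Letting $\zeta\uparrow0$ gives $\int x^{-1}d\mu_\nu=F(p^*)=1-\omega(\nu)$, which also excludes an atom at zero. Since $\mu'_\nu\le C_1\mu_\nu$, the same limit applied to $\alpha\tau/(1-\beta\tau)$ gives the second integral.

2. Choose $p\in(0,p^*)$, so that $Z(p)>0$, and put $\Omega=(A+pI)^{-1}$. Compare $w^\top ey$ with $g^\top w+\tilde g^\top y$ over unit vectors $w,y$, where $g,\tilde g$ are standard Gaussian. The Sudakov–Fernique inequality and $g^\top w\le(g^\top\Omega g)^{1/2}(w^\top\Omega^{-1}w)^{1/2}$ give
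$$\mathbb E\sup_{|w|=1}\Big\{|e^\top w|-(\operatorname{tr}\Omega)^{1/2}(w^\top\Omega^{-1}w)^{1/2}\Big\}\le\sqrt N+O(1).$$
The supremum is 1-Lipschitz in $e$, and $\operatorname{tr}\Omega/T\to F(p)$. Now use $(x+y)^2\le x^2/(1-t)+y^2/t$ with $t=\beta F(p)$. Uniformly over unit $w$,
$$\beta\,w^\top K_0w\le\frac{\alpha\beta}{1-\beta F(p)}+w^\top Aw+p+o_p(1).$$
Thus $H_0\succeq(Z(p)-o_p(1))I$. The quadratic forms of $H$ and $H_0$ agree on the hyperplane $f^\perp$, and the claim follows from the Courant–Fischer theorem. ∎

Apply part 1 to the panel $X$ with $A=I$. It confirms that $\rho$ has mean $1-\omega_x$. For $\kappa_x<1$ it also gives
$$\rho(b^2)=\tau'(0)=\frac{F'(0)}{Z'(0)}=\frac1{1-\kappa_x}. \tag{7}$$

## Appendix C. Proof of Theorem 1

**Step 1: A Gaussian surrogate.** Fix the sign of $v$ by making its first nonzero coordinate positive. Write $f=\xi v+u$ with $u\perp v$, and put $n=T-1$.

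The second largest eigenvalue of $XX^\top$ is at most $\|e_x\|^2$. Outside an event of exponentially small probability, the eigenvalues of $H_x$ on $v^\perp$ therefore lie in $[1/C_0,1/c_0]$. Clip them to this interval, and let $\Sigma$ be the inverse of the resulting matrix on $v^\perp$. Its spectral law converges to $\rho$.

Let $P$ be the true law. Define $\tilde P$ by keeping the law of $(X,\xi)$, drawing $u$ from $N(0,\Sigma)$ given $(X,\xi)$, and generating $Y$ from $f$ as before.

By Lemma 1, the score of $f$ given $X$ under $P$ is $-H_xf+r_x$ with $\mathbb E|r_x|^2=O(1)$. Its projection on $v^\perp$ is the score of $u$ given $(X,\xi)$. This differs from $-\Sigma^{-1}u$ by $O(1)$ in $L^2$. The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(P\|\tilde P)=O(1)$. For any event $E$,
$$P(E)\log\frac1{\tilde P(E)}\le\mathrm{KL}(P\|\tilde P)+\log2.$$
Hence convergence in probability under $\tilde P$ implies the same under $P$. This remains true when we add variables simulated from $X$ in the same way under both laws.

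Under $\tilde P$, and hence under $P$, every bounded $X$-measurable $M$ satisfies
$$u^\top Mu=\operatorname{tr}(M\Sigma)+o_p(T). \tag{8}$$
Under $P$ we have $|f|^2/T\to1$, so $\xi^2/T\to\omega_x$. The variable $\xi$ has the same law under $\tilde P$, so $|f|^2/T\to1$ there too, with bounded moments of every order. The law of $f$ under $\tilde P$ is rotation invariant. Thus $\max_i\|s_i-p_i\|_4\to0$ under $\tilde P$.

**Step 2: The coordinate $\xi$.** Let $\mathcal G$ consist of $v$ and the eigenvalues of $XX^\top$. The true posterior depends on $f$ only through $|f|$ and $|X^\top f|$. So the law of $\xi$ given $X$ depends only on the eigenvalues. Under $\tilde P$, therefore, $\xi$ is independent of $(X,u)$ given $\mathcal G$.

The score of $\xi$ given $X$ is $-h\xi+r'$, where $h=v^\top H_xv$ and $r'=\mathbb E_P[v^\top r_x\mid\xi,X]$. Integration by parts gives $\mathbb E(h\xi)^2=\mathbb Eh+\mathbb E[h\xi r']$. Hence $\mathbb E(h\xi)^2=O(1)$, and this score is $O(1)$ in $L^2$.

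**Step 3: The matrix $A$.** Apply Lemma 3 on $v^\perp$ under $\tilde P$, with $V=(S,\mathcal G)$ and $L=L_T$. Put $S'=V_\ell$ and $B=\mathbb E[\Sigma\mid S']$. Define $A=B^{-1}$ on $v^\perp$ and $Av=0$.

By Lemma 3 and Step 2, the score of $f$ given $S'$ is $-Af+o(\sqrt T)$ in $L^2(\tilde P)$. By Lemma 1, its score given $(S',Y)$ is $-Hf+o(\sqrt T)$. Lemma 2 applies under $\tilde P$. Consequently (5) and (6) hold under $P$, with $\mathcal D=(S',Y)$ and $\Pi^\perp=I-\Pi$.

Taking $M=\Pi$ in (5) bounds the rank. Taking $M=\Pi^\perp\hat f\hat f^\top$ in (6) gives $(\hat f^\top\Pi^\perp f)^2=o_p(T)$. Taking $M=I$ in (6) gives the formula for $|\Pi f|^2$. This proves part 1.

**Step 4: The budget.** The law of $X$ is invariant under left rotations. So, given $\mathcal G$, the matrix $\Sigma$ is Haar rotated on $v^\perp$. Write $\mathcal L(\cdot)$ for the conditional law of $\Sigma$. The density of $\mathcal L(S,\mathcal G)$ with respect to $\mathcal L(\mathcal G)$ is at most $1/P(S\mid\mathcal G)$. Hence
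$$\mathrm{KL}\big(\mathcal L(S')\,\|\,\mathcal L(\mathcal G)\big)\le\mathrm{KL}\big(\mathcal L(S')\,\|\,\mathcal L(S,\mathcal G)\big)+\log\frac1{P(S\mid\mathcal G)}.$$
The last term exceeds $m_T+T$ with probability at most $e^{-T}$. The first term on the right is nonnegative. Its mean is the conditional mutual information between $\Sigma$ and $z_1,\dots,z_\ell$, which is at most
$$L_T\sup_\Sigma\mathrm{KL}\big(N(0,\Sigma-\eta I)\,\|\,N(0,I)\big)=O(L_TT)=o(T^2).$$
So the left side is at most $(R+o_p(1))n^2$.

Fix $a$. Let $M_a$ have the eigenvectors of $B$, ordered by increasing $b_t$, and the eigenvalues $a((t-1/2)/n)$. Apply the Donsker–Varadhan inequality to $n\operatorname{tr}(M_a\Sigma)$, conditionally on $S'$. With $\nu_T$ the empirical law of the $b_t$, (R1) gives
$$\int aQ_{\nu_T}\le R+\Psi(a)+o_p(1).$$
The complement of any open neighborhood of $\mathcal K_R$ is compact. It is covered by finitely many open sets of the form $\{\nu:\int aQ_\nu-\Psi(a)>R+\delta\}$ with $\delta>0$. Each contains $\nu_T$ with vanishing probability, which proves part 2. ∎

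## Appendix D. Proofs of Theorem 2 and Corollary 1

Parameters without subscript refer to $Y$. We write $\omega^*=\omega^*(R)$ and $K=YY^\top/T$.

### D.1 Converse

Take any sequence of procedures, and let $A$, $H$ and $\Pi$ be as in Theorem 1. The functions $\varphi_\varepsilon(x)=\min\{1,(x/\varepsilon-1)_+\}/x$ vanish for $x\le\varepsilon$ and increase to $1/x$ on $(0,\infty)$ as $\varepsilon\downarrow0$.

Fix $\delta>0$. By Lemma 4 and compactness, one $\varepsilon$ gives, for all $\nu\in\mathcal K_R$,
$$\int\varphi_\varepsilon\,d\mu_\nu>1-\omega^*-\delta,\qquad\int\varphi_\varepsilon\,d\mu'_\nu>\alpha(1+\theta)-k(\omega^*)-\delta.$$
The pair $(A,f)$ is independent of $(\lambda_y,e_y)$, and $\nu_T$ approaches $\mathcal K_R$. Apply Lemma 4 conditionally, along subsequences. The same lower bounds then hold for $T^{-1}\operatorname{tr}(H^{-1}\Pi^\perp)$ and $T^{-1}\operatorname{tr}(KH^{-1}\Pi^\perp)$ with probability tending to one.

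We have $f^\top Kf/T\to\alpha(1+\theta)$. Use (6) with $M=I$, $M=K$ and $M=\Pi K$ to obtain
$$\frac{|\Pi f|^2}T\le\omega^*+\delta+o_p(1),\qquad\frac{f^\top\Pi K\Pi f}T\le k(\omega^*)+\delta+o_p(1). \tag{9}$$
Theorem 1 and uniform integrability now give $\limsup\omega_T(m_T)\le\omega^*$.

For the common component, write $\hat C$ as a scalar times a matrix $E$ with $\|E\|_F=1$. Put $s=|f|^2/T$. Given $(f,X,Y)$, the vector $\lambda_y$ is Gaussian with mean $\theta Y^\top f/(T(1+\theta s))$ and covariance at most $\theta I/T$. Therefore
$$f^\top E\lambda_y=\beta f^\top EY^\top f/T+o_p(\sqrt T). \tag{10}$$
The matrix $M=EY^\top/\sqrt T$ has Frobenius norm $O_p(1)$. The traces in (6), for $M$ and for $\Pi M^\top$, are thus $O_p(\sqrt T)$. So both copies of $f$ on the right of (10) may be replaced by $\Pi f$. By (9),
$$\frac{(f^\top E\lambda_y)^2}{T}\le\beta^2(\omega^*+\delta)(k(\omega^*)+\delta)+o_p(1).$$
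Now $\|\hat C-C\|_F^2\ge\|C\|_F^2-(f^\top E\lambda_y)^2$ and $\|C\|_F^2/T\to\alpha\theta$. Also,
$$\frac{\beta^2\omega k(\omega)}{\alpha\theta}=\frac{\theta\omega^2}{1+\theta\omega}.$$
Letting $\delta\downarrow0$ and using Fatou's lemma gives the lower bound on the MSE.

### D.2 Attainability

There is nothing to prove if $\omega^*=0$. If $R>0$, fix $\nu$ and $R'$ with $I(\nu)<R'<R$. If $R=0$, take $\nu=\delta_{\bar b}$.

Fix an integer $J$, with $J=1$ when $R=0$. Let $b_1,\dots,b_J$ be the averages of $Q_\nu$ over $J$ equal subintervals of $(0,1)$. Let $\nu_J$ be their empirical law, and suppose $\omega:=\omega(\nu_J)>0$.

**Step 1: The summary.** Round $v$ to a unit vector $\hat v$ with $|\hat v-v|\to0$. Since $m_T/T\to\infty$, this takes $o(m_T)$ nats. Let $\hat\Sigma$ be the compression of $\Sigma$ to $\hat v^\perp$, written in a basis that depends only on $\hat v$. Its spectral law converges to $\rho$.

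For $R>0$, draw a list of $\lfloor\exp(R'n^2)\rfloor$ independent Haar matrices. Call $O$ *suitable* if the diagonal of $O^\top\hat\Sigma O$ is nondecreasing and its empirical law is within $\delta$ of $\nu$. By (R2), each entry is suitable with conditional probability at least $\exp(-n^2(I(\nu)+o_p(1)))/n!$.

So the list contains a suitable entry with probability tending to one. The same holds when $\delta=\delta_T\to0$ slowly enough. By averaging, it holds for some fixed sequence of lists. The summary records $\hat v$ and the first suitable entry, or the first entry if none is suitable. For $R=0$, any basis will do and no list is needed.

Split the selected basis of $\hat v^\perp$ into $J$ consecutive blocks of nearly equal size, with projections $P_1,\dots,P_J$. Set $A=\sum_jP_j/b_j$. By (8),
$$\frac{|P_jf|^2}T\overset p\to\frac{b_j}J,\qquad\frac{(\hat v^\top f)^2}T\overset p\to\omega_x. \tag{11}$$

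**Step 2: A reference model.** Given the summary, let
$$f^\circ=(\sqrt{\omega_xT}+g_0)\hat v+\sum_j\sqrt{b_j}\,P_jg,$$
where $g_0$ and $g$ are standard Gaussian. Generate a target from $f^\circ$, and mark its quantities with a circle. The score of $f^\circ$ is $-Af^\circ-g_0\hat v$, and $|f^\circ|^2/T\to1$. So Lemmas 1, 2 and 4 apply.

Let $(h_1,w)$ be the smallest eigenpair of $H^\circ$. The other eigenvalues exceed some $c>0$ with probability tending to one. We may thus use (6) with $\Pi=ww^\top$. The calculation that led to (9) now gives
$$\frac{(w^\top f^\circ)^2}T\overset p\to\omega,\qquad\omega\,w^\top K^\circ w\overset p\to k(\omega).$$
Taking $M=ww^\top$ in (5) shows that $h_1\to0$. Hence $H^\circ$ has a spectral gap.

Taking $M=\Pi^\perp K^\circ ww^\top K^\circ$ in (6) gives $w^\top K^\circ\Pi^\perp f^\circ=o_p(\sqrt T)$. Put $\hat C^\circ=\beta\omega\,ww^\top Y^\circ$. By (10), both $\langle\hat C^\circ,C^\circ\rangle/T$ and $\|\hat C^\circ\|_F^2/T$ tend to $\beta^2\omega k(\omega)$. The relative squared error therefore tends to $1-\theta\omega^2/(1+\theta\omega)$.

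**Step 3: Coupling.** By (11), there is an orthogonal matrix $U$ that commutes with $A$ and satisfies $|Uf-f^\circ|=o_p(\sqrt T)$. It can be chosen independently of $(\lambda_y,e_y)$. Realize the reference target as $Y^\circ=f^\circ\lambda_y^\top+Ue_y$. Then
$$\|UY-Y^\circ\|=o_p(\sqrt T),\qquad\|UHU^\top-H^\circ\|=o_p(1).$$
The spectral gap gives $U\hat f_A=\pm w+o_p(1)$. Both limits of Step 2 thus hold in the true model. They hold in expectation by uniform integrability.

**Step 4: Optimization.** For $R>0$, let $\nu^*$ attain $\omega^*$, and take $Q_\nu=(1-t)Q_{\nu^*}+t\bar b$. Convexity and (4) give $I(\nu)\le(1-t)R<R$. By continuity, $\omega(\nu_J)\to\omega^*$ as $J\to\infty$ and $t\downarrow0$. A diagonal choice of $J$ and $t$ completes the proof of Theorem 2.

For $R=0$, (4) gives $\mathcal K_0=\{\delta_{\bar b}\}$, and Step 1 gives $A=(I-\hat v\hat v^\top)/\bar b$. Equation (2) becomes $\omega/(1-\omega)=\omega_x/(1-\omega_x)+q_y(\omega)$. Since $\omega_x/(1-\omega_x)=q_x(\omega_x)$, this proves Corollary 1. ∎

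## Appendix E. Proof of Theorem 3

**Step 1: The threshold.** Here $\bar b=1$. By Appendix A, $\omega^*(R)>0$ exactly when some $\nu\in\mathcal K_R$ has $\kappa_y\nu(b^2)>1$. By (7), this condition is
$$\rho(b^2)-\nu(b^2)<d^*. \tag{12}$$
It forces $\operatorname{Var}(\nu)>1/\kappa_y-1$, so (4) gives $R^*>0$.

**Step 2: The upper bound.** Let $\Sigma_n^0$ be the traceless part of $\Sigma_n$. Let $U$ be uniform on the Frobenius unit sphere of traceless symmetric matrices. For $t\in(0,1)$, the spherical cap
$$\langle U,\Sigma_n^0\rangle\ge t\|\Sigma_n^0\|_F$$
has probability $(1-t^2)^{n^2/4+o(n^2)}$. On this event, the diagonal of $\Sigma_n^0$ in the eigenbasis of $U$ has norm at least $t\|\Sigma_n^0\|_F$.

That eigenbasis is Haar distributed. By (R2) and compactness, some $\nu$ has
$$\operatorname{Var}(\nu)\ge t^2\operatorname{Var}(\rho),\qquad I(\nu)\le-\tfrac14\log(1-t^2).$$
Since $\operatorname{Var}(\rho)=\kappa_x/(1-\kappa_x)$, condition (12) holds whenever $1-t^2<(\kappa_x+\kappa_y-1)/(\kappa_x\kappa_y)$. This proves part 1.

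**Step 3: The constant.** Assume $\alpha_x>1$ and drop the subscript $x$. We show that $\sigma_\rho^2=\sigma_*^2$.

Write the Marchenko–Pastur variable as $x=1+\alpha+2\sqrt\alpha\cos\phi$. The angle $\phi$ has density $2\alpha\sin^2\phi/(\pi x)$ on $(0,\pi)$. Expanding $1/x$ as a Poisson kernel gives
$$\mathbb E\cos\phi=-\frac1{2\sqrt\alpha},\qquad\mathbb E\cos j\phi=\frac{1-\alpha}2(-\sqrt\alpha)^{-j}\quad(j\ge2).$$
We have $b=(1+\theta)/|1-\sqrt\kappa e^{i\phi}|^2$ and $\log|x-x'|=\frac12\log\alpha-2\sum_{j\geq1}\cos j\phi\cos j\phi'/j$. Summing the series,
$$\mathbb E\log b=\alpha\log(1+\theta)-\alpha\theta,$$
$$2\,\mathbb E\log|x-x'|=\alpha-2+\log\alpha+(\alpha-1)^2\log(1-1/\alpha).$$
The identity $|b-b'|=\beta bb'|x-x'|$ now gives $\sigma_\rho^2=\sigma_*^2$.

**Step 4: The lower bound.** Take $a=Q_\nu/(2d)$ in the definition of $I$. Since (3) is nonnegative,
$$I(\nu)\ge\frac14\log\frac{\sigma_*^2}d+\frac14-\frac{\rho(b^2)-\nu(b^2)}{4d}.$$
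With $d=d^*$, every $\nu$ satisfying (12) has $I(\nu)\ge\frac14\log(\sigma_*^2/d^*)$.

**Step 5: A semicircular component.** We show that for all small $d$ there is a law $\nu_d$ with $\nu_d\boxplus\mathrm{sc}_d=\rho$.

The law $\rho$ lives on an interval $[b_-,b_+]$. Its density is $\sqrt{(b-b_-)(b_+-b)}$ times a positive analytic function. For $|w|<1$ put
$$\zeta(w)=\frac{b_-+b_+}2+r\Big(w+\frac1w\Big),\qquad r=\frac{b_+-b_-}4,\qquad g(w)=\int\frac{d\rho(b)}{\zeta(w)-b}.$$
Since $\rho$ is a Möbius image of the Marchenko–Pastur law, $g$ is rational. It is bounded on the disc, so it is analytic on a slightly larger one.

The ratio $\operatorname{Im}g(w)/\operatorname{Im}w$ is smooth, with value $g'(w)$ on the real axis. It is positive inside the unit disc, because $g$ comes from a Cauchy transform. It is positive on the unit circle, by the form of the density. Hence it is positive on some disc $|w|\le1+\delta$.

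Let $\zeta_d=\zeta-d\,g$. Then
$$\frac{\operatorname{Im}\zeta_d(w)}{\operatorname{Im}w}=r\big(1-|w|^{-2}\big)-d\,\frac{\operatorname{Im}g(w)}{\operatorname{Im}w}.$$
This is negative for $0<|w|\le1$. For small $d$ it has exactly one zero on each ray in $1<|w|<1+\delta$, and these zeros form a Jordan curve.

Let $\mathcal U$ be the part of the upper half-plane inside this curve. The map $\zeta_d$ sends $\mathcal U$ into the lower half-plane and its boundary into $\mathbb R\cup\{\infty\}$, so it is proper. Its only pole is the simple pole at $0$. It therefore has degree one and is a conformal bijection.

Thus $g\circ\zeta_d^{-1}$ maps the lower half-plane to the upper one. It is analytic at infinity, with real coefficients and leading term $1/\zeta$. By Nevanlinna's representation, it is the Cauchy transform of a compactly supported probability law $\nu_d$. Its inverse function at $y$ equals that for $\rho$ minus $d\cdot y$. This is the $R$-transform identity for $\nu_d\boxplus\mathrm{sc}_d=\rho$.

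**Step 6: Equality.** Let $B_n$ be diagonal with the quantiles of $\nu_d$ as entries, and put $M_n=B_n+\sqrt d\,W_n$. Since $\mathbb EM_n=B_n$, Jensen's inequality shows that $\nu_d$ is supported in $[b_-,b_+]$. Also, $\nu_d(b^2)=\rho(b^2)-d$.

Given its eigenvalues, $M_n$ has the Haar-rotated law tilted by $\exp(n\operatorname{tr}(B_nM_n)/(2d))$. The expected relative entropy of this tilt, divided by $n^2$, tends to
$$\frac{\nu_d(b^2)}{2d}-\Psi\Big(\frac{Q_{\nu_d}}{2d}\Big)=\frac14\log\frac{\sigma_*^2}d,$$
because (3) vanishes. Apply the Donsker–Varadhan inequality given the eigenvalues, and then take expectations. For every $a$ this gives
$$\int aQ_{\nu_d}-\Psi(a)\le\frac14\log\frac{\sigma_*^2}d.$$
So $I(\nu_d)\le\frac14\log(\sigma_*^2/d)$ for all $d$ below some $d_0$. If $d^*\le d_0$, then $\nu_d$ satisfies (12) for every $d<d^*$. Letting $d\uparrow d^*$ matches the bound of Step 4. ∎
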